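# Deterministic Multivariate Polynomial Interpolation in Near-Linear Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\mathbb F$ be a finite field and let $N=d^m$ with $d=\omega(1)$. Given $N$ points of $\mathbb F^m$ and a value at each, we look for an interpolating polynomial of individual degree less than $d$. When the multivariate Vandermonde matrix has constant co-rank, Mohapatra solves this problem deterministically in near-quadratic time, and notes that the price of determinism is quadratic space. We show that this price can be avoided. If the co-rank is $r$, our deterministic algorithm runs in time $(r+1)N^{2+o(1)}\operatorname{polylog}|\mathbb F|$ and space $N^{1+o(1)}\operatorname{polylog}|\mathbb F|$.

The main ingredient is a derandomization of Wiedemann's algorithm that loses only a constant factor in time and in space. Over any field, it solves a nonsingular $n\times n$ system with at most $12n$ matrix-vector products, $O(n^2)$ further operations and $O(n)$ space. Over finite fields, the earlier deterministic versions need quadratic space or, in linear space, quadratically many products.

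## 1 Introduction

Wiedemann's algorithm [Wie86] is the standard way to solve a large sparse system $Ax=b$ over a finite field. For a nonsingular $n\times n$ matrix it uses an expected $O(n)$ products $v\mapsto Av$ and stores $O(n)$ field elements. It achieves this by projecting the Krylov sequence $b,Ab,A^2b,\dots$ onto a random direction and finding a recurrence for the resulting scalars. Wiedemann also gave a deterministic version, which examines all $n$ coordinates of $2n$ Krylov vectors. Storing those vectors takes more room than a dense matrix.

Multivariate interpolation gives a natural family of systems with fast matrix-vector products. The input consists of $N=d^m$ points $\alpha_i\in\mathbb F^m$ and values $\beta_i\in\mathbb F$. The output is a polynomial $f$ of individual degree less than $d$ with $f(\alpha_i)=\beta_i$ for all $i$, if there is one. The matrix of the system is the *multivariate Vandermonde matrix* $V=(\alpha_i^e)$, whose columns are indexed by $e\in\{0,\dots,d-1\}^m$. Multiplication by $V$ is multipoint evaluation, which takes near-linear time over every finite field when $d$ grows [BGGKU24].

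Mohapatra [Moh26] combined these two tools to interpolate deterministically in near-quadratic time when $V$ has constant co-rank. That paper observes that the deterministic method needs quadratic space, suggests that this is why it is seldom used, and accepts the exchange. But the input has only $N(m+1)$ field elements, and the output has $N$. This leads to our question.

> *Does deterministic near-quadratic interpolation need quadratic space?*

The obvious way to save space is to keep $s$ coordinates of the Krylov sequence at a time, recomputing the sequence for each group. This uses $O(sn)$ space and $O(n^2/s)$ products, so in linear space the running time becomes cubic. We show that linear space and linearly many products can be had together, for every matrix.

**Theorem 1.1 (Informal).** *Let $\mathbb F$ be any field, $A\in\mathbb F^{n\times n}$ and $b\in\mathbb F^n$. Let $k\le n$ be the degree of the minimal polynomial of the sequence $(A^ib)_{i\ge0}$. Each of the following can be done deterministically in $O(n)$ space, with $O(nk)$ operations besides the products by $A$.*

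1. *With at most $12k$ products, find a solution of $Ax=b$ or a nonzero vector in $\ker A$.*
2. *With at most $25k$ products, compute the minimal polynomial of $(A^ib)_{i\ge0}$.*

These algorithms use neither $A^\top$ nor a field extension, and they need not know $k$. In particular, a nonsingular system with $O(n)$ nonzero entries can be solved deterministically in $O(n^2)$ operations and $O(n)$ space. For interpolation we obtain the following.

**Theorem 1.2 (Informal).** *Let $\mathbb F$ be a finite field, let $N=d^m$ with $d=\omega(1)$, and let $r$ be the co-rank of $V$. There is a deterministic algorithm that finds an interpolant, or reports that none exists, in*

$$(r+1)\,N^{2+o(1)}\operatorname{polylog}|\mathbb F|\ \text{ time}\qquad\text{and}\qquad N^{1+o(1)}\operatorname{polylog}|\mathbb F|\ \text{ space}.$$

Every deterministic case of [Moh26] is solved below in near-quadratic time and near-linear space. The same bounds hold, with no assumption on the rank, for finding a nonzero polynomial that vanishes on fewer than $d^m$ given points. We do not obtain deterministic near-quadratic time for general interpolation with large co-rank.

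## 2 Proof Overview

To solve a nonsingular system it suffices to find a nonzero polynomial $h$ of degree $O(k)$ with $h(A)b=0$. Wiedemann's deterministic method does this one coordinate at a time. It finds the minimal polynomial $g$ of one coordinate of the Krylov sequence and replaces $b$ by $g(A)b$. That coordinate then vanishes forever, and $k$ drops by $\deg g$.

The difficulty is knowing when $g$ has been found. A short recurrence may hold for many terms and then fail, so certainty requires on the order of $n$ terms even when $\deg g=1$. In linear space, we may thus pay about $n$ products for each unit of progress.

**Nonsingular system.** We move on from a coordinate without being certain of its recurrence. The algorithm keeps a current vector $v=h(A)b$, and each product raises the degree of $h$ by one. It works on the first nonzero coordinate $j$ of $v$, running Berlekamp–Massey directly on vectors so as to make that coordinate zero. It also keeps a proven lower bound $c$ on the order of the recurrence of coordinate $j$. Once it has produced a run of $2c$ zeros, it turns to later coordinates.

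Three observations justify this.

1. Every product returns all $n$ coordinates, so we keep watching coordinate $j$ at no extra cost. As long as it stays zero, there is nothing to store.
2. The work on later coordinates applies only monic polynomials in $A$. These do not move the first nonzero term of a sequence, so they cannot hide a failure of the recurrence.
3. If coordinate $j$ becomes nonzero again, its run of zeros proves that its order exceeds $2c$ plus the time we spent away from it.

Hence the lower bound $c$ more than doubles at each return, and it also pays for all the work done in the meantime. The total time until coordinate $j$ vanishes for good is at most six times its true order. These orders add up to at most $k$.

**Singular system.** When the method does not return a solution, it returns a kernel vector. A second call, on the transpose, gives a left kernel vector. Together they locate one entry whose modification increases the rank. After at most $r$ modifications we obtain a solution of the modified system. It solves the original system whenever that system is consistent.

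## 3 Related Work

**Black-box linear algebra.** The linear-space solvers of Wiedemann [Wie86], Kaltofen and Saunders [KS91], and Coppersmith [Cop94] are randomized. So are the finite-field routines in the recent work of Liu, Nguyen and Yang on linear algebra in linear space [LNY26]. The closest earlier results are the deterministic variants in [Wie86, Algorithm 2], [FM17, Section 3.2.1] and [Moh26]. They examine up to $n$ coordinate sequences of length $\Theta(n)$, which must be stored or recomputed. Stopping Berlekamp–Massey after a run of zero discrepancies is known as *early termination*. It was studied experimentally by Lobo and analyzed, for randomized algorithms, by Eberly [Ebe03].

**Short recurrences.** Our inner loop is not new. It is the algorithm of Berlekamp and Massey [Mas69] carried out on vectors, and it is closely related to the induced dimension reduction method of Wesseling and Sonneveld [WS80]. Lambert [Lam96] and Teitelbaum [Tei98] developed the connections among the Lanczos, Wiedemann and Euclidean algorithms over finite fields.

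Look-ahead Lanczos methods can pass a curable breakdown with a fixed number of vectors [BRS99], but they fail when the projection misses part of the Krylov space. Joubert [Jou92] restarts after a breakdown, and Ye [Ye94] adds new left vectors at the cost of longer recurrences. Over the reals, conjugate gradients on the normal equations avoids breakdown through positivity, which finite fields lack.

Our contribution is the rule for leaving and revisiting coordinates, together with its worst-case analysis. We know of no earlier deterministic solver over finite fields that uses $O(n)$ products and subquadratic space.

**Interpolation at prescribed points.** The matrix $V$ has displacement rank at most $d^{m-1}$. Solvers that exploit displacement structure take $\widetilde O(d^{(m-1)(\omega-1)}N)$ operations, where $\omega$ is the exponent of matrix multiplication; see Khichane and Neiger [KN26] for deterministic ones. This is subquadratic for $m\le3$, but these solvers work on generators with about $N^2/d$ entries. For generic points in the plane, Neiger, Rosenkilde and Solomatov [NRS20] interpolate in quasi-linear time after a heavier precomputation, with relaxed degree bounds.

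## 4 Organization

Section 5 fixes notation. Section 6.1 gives the cost of multiplying by $V$. Section 6.2 contains the main algorithm, and Section 6.3 uses it to compute the minimal polynomial. Sections 6.4 and 6.5 treat nonsingular and singular systems.

## 5 Preliminaries and Notation

We write $v[j]$ for the $j$-th coordinate of $v\in\mathbb F^n$ and $e_j$ for the $j$-th unit vector. For $v\neq0$, let $\operatorname{lead}(v)$ be the least $j$ with $v[j]\ne0$.

**Cost model.** For a general matrix $A$, we count products $v\mapsto Av$ separately and exclude the workspace needed to perform one. An operation acts on field elements or on integers of $O(\log n)$ bits, and space counts both kinds of object. For interpolation we count bit operations and bits, including those used by the products.

**Krylov sequences.** Fix $A\in\mathbb F^{n\times n}$ and put $K(v)=\operatorname{span}\{A^iv:i\ge0\}$. Let $\mu_v$ be the monic generator of the ideal $\{h\in\mathbb F[X]:h(A)v=0\}$. Then $\deg\mu_v=\dim K(v)$, and

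$$\mu_{h(A)v}=\mu_v/\gcd(\mu_v,h).\tag{1}$$

**Linear recurrences.** Let $\mu_{v,j}$ be the minimal polynomial of the scalar sequence $((A^iv)[j])_{i\ge0}$, and put $L_j(v)=\deg\mu_{v,j}$. Thus $L_j(v)=0$ exactly when coordinate $j$ vanishes on $K(v)$. From $2L$ terms of a sequence of order at most $L$, the Berlekamp–Massey algorithm computes its minimal polynomial in $O(L^2)$ operations and $O(L)$ space [Mas69].

**Lemma 5.1.**

* (a) *If $w\in K(v)$, then $L_j(w)\le L_j(v)$.*
* (b) *If the first nonzero term of $((A^iw)[j])_{i\ge0}$ has index $e$, then $L_j(w)\ge e+1$.*
* (c) *If $w=h(A)v$ and $L_j(w)=0$, then $\mu_{v,j}\mid h$ and $\mu_{v,j}\,\mu_w\mid\mu_v$.*

*Proof.* For (a), the sequence of $w$ is a linear combination of shifts of the sequence of $v$. For (b), a sequence of order at most $e$ that starts with $e$ zeros is identically zero. For (c), both $h$ and $\mu_v$ annihilate the sequence of $v$, so $\mu_{v,j}$ divides $\gcd(\mu_v,h)$. Now apply (1). ∎

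## 6 Main Results

### 6.1 Matrix-vector multiplication complexity

We use two known results.

**Proposition 6.1.** *Let $\mathbb F$ be a finite field and $d=\omega(1)$. Let $V$ be the Vandermonde matrix of $N'$ points of $\mathbb F^m$ for individual degree less than $d$. Then $v\mapsto Vv$ [BGGKU24] and $v\mapsto V^\top v$ [Moh26, Theorem 6.3] can be computed deterministically in time $(d^m+N')^{1+o(1)}\operatorname{poly}(m,d,\log|\mathbb F|)$.*

The statement about $V^\top$ is needed only for Theorem 6.12. The inverse Kronecker substitution of Kedlaya and Umans [KU11] removes the factor $\operatorname{poly}(d)$, which matters when $m$ is small.

**Lemma 6.2.** *In Proposition 6.1, if $N'\le N=d^m$, then both maps can be computed in $N^{1+o(1)}\operatorname{polylog}|\mathbb F|$ time and space.*

*Proof.* Put $D=\lceil\log_2d\rceil$ and $\ell=\lceil\log_Dd\rceil$. Replace each coordinate $\alpha$ of each point by $(\alpha,\alpha^D,\dots,\alpha^{D^{\ell-1}})$. Writing exponents in base $D$ exhibits $V$ as a set of columns of the Vandermonde matrix of the new points, in $m\ell$ variables and with individual degree less than $D$.

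Here $D=\omega(1)$, both $D$ and $m\ell$ are $O(\log N)$, and $D^{m\ell}\le(dD)^m=N^{1+o(1)}$. Proposition 6.1 gives the time bound, which also bounds the space. ∎

### 6.2 A deterministic annihilating polynomial in linear space

In Sections 6.2 and 6.3 the field and the matrix are arbitrary, and $k=\deg\mu_b$.

**Algorithm 1.** Input: $b\in\mathbb F^n$ and access to $v\mapsto Av$.

```
 1  v ← b;  t ← 0;  s_1, ..., s_n ← 0
 2  while v ≠ 0:
 3      j ← lead(v);  c ← t − s_j + 1
 4      p ← v;  a ← 0;  a' ← 0;  v ← Av;  t ← t + 1
 5      while v ≠ 0 and lead(v) ≥ j and a < 2c:
 6          if v[j] ≠ 0:
 7              w ← v − (v[j]/p[j])·p
 8              if a > a':  { p ← v;  swap a and a';  c ← max(c, a' + 1) }
 9              v ← w
10          v ← Av;  a ← a + 1;  t ← t + 1
11      s_j ← t − a;  s_i ← t for all i > j
```

The *time* $t$ is the number of products made so far. Let $v_0=b$, and let $v_t$ be the result of the $t$-th product. One execution of lines 3–11 is a *phase on coordinate $j$*, or a *$j$-phase*. A *boundary* is time $0$ or a time at which a phase ends. The values of the $s_i$ at a boundary are read after line 11.

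The first lemma shows that a failed recurrence cannot be hidden.

**Lemma 6.3.** *Let $\sigma$ be a boundary.*

* (a) *For each time $t\ge\sigma$, we have $v_t=h(A)v_\sigma$ for a monic $h$ of degree $t-\sigma$.*
* (b) *The vectors $v_t$ with $t\ge\sigma$ span $K(v_\sigma)$, whether or not the algorithm halts.*
* (c) *If $t\ge\sigma$ is the first time with $v_t[j]\ne0$, then the first nonzero term of $((A^iv_\sigma)[j])_{i\ge0}$ has index $t-\sigma$.*

*Proof.* In line 7, the vector $p$ equals $v_{t'}$ for an earlier time $t'$ of the same phase. So for $t\ge\sigma$, either $v_{t+1}=Av_t$, or $v_{t+1}=A(v_t-\lambda v_{t'})$ with $\sigma\le t'<t$. This gives (a) by induction.

Consequently the lists $v_\sigma,\dots,v_{\sigma+i}$ and $v_\sigma,\dots,A^iv_\sigma$ are related by a triangular matrix with unit diagonal. This proves (c), and it proves (b) for an infinite run. If the run halts at time $T$, then $v_T=0$. Hence $A^{T-\sigma}v_\sigma$ lies in the span of the earlier powers, and (b) follows again. ∎

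The next lemma describes a single phase.

**Lemma 6.4.** *Consider a $j$-phase that begins at time $\sigma$. For $i\ge0$, define*

$$D_i=\{A^iu:\ u\in K(v_\sigma),\ \ u[j]=(Au)[j]=\dots=(A^{i-1}u)[j]=0\},$$

*so that $D_0=K(v_\sigma)$. Whenever the test in line 5 is made,*

$$v\in D_a,\quad p\in D_{a'},\quad p[j]\ne0,\quad t-\sigma=a+a'+1,\quad a'<c,\quad a\le2c.$$

*In particular, $t-\sigma\le3c$ and $a'+1\le L_j(v_\sigma)$.*

*Proof.* Each $D_i$ is a subspace. Replacing $u$ by $Au$ shows that $D_{i+1}\subseteq D_i$. Moreover, if $w\in D_i$ and $w[j]=0$, then $Aw\in D_{i+1}$.

The invariants hold after line 4, since $s_j\le t$ in line 3 and so $c\ge1$. Consider an iteration of the inner loop. If $v[j]\neq0$, then line 7 produces $w\in D_{\min(a,a')}$ with $w[j]=0$. Line 8 leaves in $p$ whichever of the two old vectors has the larger counter. It leaves that counter in $a'$ and the smaller one in $a$. It preserves $a+a'$, does not decrease $c$, and ensures $a'<c$.

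So in all cases, just before line 10, we have $v\in D_a$, $v[j]=0$ and $a<2c$. Line 10 then restores the invariants.

Finally, $a+a'+1\le3c$. Since $p\in D_{a'}$ and $p[j]\ne0$, Lemma 5.1(a,b) gives $a'+1\le L_j(v_\sigma)$. ∎

Let $\sigma$ be a boundary with $v_\sigma\ne0$, and let $j$ be the least index with $L_j(v_\sigma)>0$. Call $\sigma$ *fresh* if $s_j=\sigma$ at that time. The algorithm does not know this index $j$, which may be smaller than $\operatorname{lead}(v_\sigma)$. The following lemma is the key step.

**Lemma 6.5.** *Let $\sigma$ be fresh, let $j$ be as above, and put $L=L_j(v_\sigma)$. Among the phases that begin at or after $\sigma$, none is on a coordinate smaller than $j$, and there is a last one on $j$. The time $\tau$ at which it ends satisfies*

$$\tau-\sigma\le6L\qquad\text{and}\qquad L_i(v_\tau)=0\ \text{ for all } i\le j.$$

*Moreover, either $v_\tau=0$ or $\tau$ is fresh.*

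*Proof.* Every $v_t$ with $t\ge\sigma$ lies in $K(v_\sigma)$, so its coordinates before $j$ vanish. This has three consequences from time $\sigma$ on.

1. No phase is on a coordinate smaller than $j$. Hence only $j$-phases change $s_j$.
2. A $j$-phase can end only with $v=0$ or with $a=2c$.
3. If $v_t[j]\neq0$, then a $j$-phase begins at $t$ or continues past $t$. Indeed, line 5 stops any phase on a larger coordinate at such a time.

Since $L>0$, Lemma 6.3(b) gives a time $t\ge\sigma$ with $v_t[j]\ne0$. So there is at least one $j$-phase. Let the $l$-th one begin at time $\sigma_l$. We show by induction that it ends, at a time $\tau_l$ and with a final value $c_l$ of $c$, and that

$$2c_{l-1}+(\sigma_l-\tau_{l-1})+1\ \le\ c_l\ \le\ L,\qquad \tau_l-\sigma\ \le\ 6c_l.\tag{2}$$

Here we set $\tau_0=\sigma$ and $c_0=0$.

At time $\tau_{l-1}$ we have

$$s_j=\tau_{l-1}-2c_{l-1}\qquad\text{and}\qquad v_{\tau_{l-1}}=A^{2c_{l-1}}u,$$

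for some $u\in K(v_\sigma)$ with $(A^iu)[j]=0$ for $0\le i<2c_{l-1}$. For $l=1$ this follows from freshness, with $u=v_\sigma$. For $l>1$ it follows from consequence 2, Lemma 6.4 and line 11.

By consequence 3, $\sigma_l$ is the first time $t\ge\tau_{l-1}$ with $v_t[j]\ne0$. By Lemma 6.3(c), the first nonzero term of $((A^iu)[j])_{i\ge0}$ therefore has index

$$2c_{l-1}+(\sigma_l-\tau_{l-1})=\sigma_l-s_j.$$

Line 3 initializes $c$ to this index plus one, which is at most $L$ by Lemma 5.1(a,b). Afterwards $c$ changes only by increasing to a value $a'+1\le L_j(v_{\sigma_l})\le L$.

So $c\le L$ throughout the phase. By Lemma 6.4 the phase ends, and $\tau_l-\sigma_l\le3c_l$. This proves the first part of (2). The second part follows from the first, because

$$\tau_l-\sigma\ \le\ 6c_{l-1}+(\sigma_l-\tau_{l-1})+3c_l\ \le\ 6c_l.$$

The $c_l$ increase strictly and are bounded by $L$. So there is a last $j$-phase, and it ends at a time $\tau\le\sigma+6L$. By consequence 3, $v_t[j]=0$ for all $t\ge\tau$. Lemma 6.3(b) now gives $L_i(v_\tau)=0$ for all $i\le j$. Line 11 has set $s_i=\tau$ for every $i>j$, so $\tau$ is fresh unless $v_\tau=0$. ∎

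**Theorem 6.6.** *Algorithm 1 halts after $T\le6k$ products. With $O(nk)$ further operations and $O(n)$ space, it yields a monic polynomial $h$ of degree $T$ with $h(A)b=0$.*

*Proof.* If $b=0$, take $h=1$. Otherwise time $0$ is fresh. Applying Lemma 6.5 repeatedly gives boundaries $0=t_0<t_1<\cdots$ and coordinates $j_1<j_2<\cdots$. Since the coordinates increase, the process stops at some $t_q=T$ with $v_T=0$.

Put $g_l=\mu_{v_{t_{l-1}},\,j_l}$. Lemmas 6.5, 6.3(a) and 5.1(c) give

$$\deg g_l\ \le\ t_l-t_{l-1}\ \le\ 6\deg g_l,\qquad g_l\,\mu_{v_{t_l}}\mid\mu_{v_{t_{l-1}}}.\tag{3}$$

Hence

$$g_1\cdots g_q\mid\mu_b\qquad\text{and}\qquad T\le6\deg(g_1\cdots g_q)\le6k.\tag{4}$$

To obtain $h$, carry with each of $v,p,w$ the polynomial that expresses it in terms of $b$. Apply the same linear combinations to these polynomials, and multiply by $X$ at each product. As in Lemma 6.3(a), the polynomial carried with $v_t$ is monic of degree $t$.

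**Time and space complexity.** We store three vectors, three polynomials of degree at most $6k$, and $n+O(1)$ integers of size $O(n)$. Each product is accompanied by $O(n)$ operations. ∎

**Remark 6.7.** The sequence $s_1,\dots,s_n$ is always nondecreasing, because the value $t-a$ in line 11 exceeds the starting time of the phase. Its entries are at most $6n$, so its differences can be stored in unary in $O(n)$ bits. Over $\mathbb F_2$, the whole algorithm therefore needs only $O(n)$ bits.

### 6.3 The Krylov minimal polynomial

The polynomial $h$ may have extraneous factors. They do no harm in solving systems, but we can also recover $\mu_b$ exactly.

**Theorem 6.8.** *The polynomial $\mu_b$ can be computed deterministically with at most $25k$ products by $A$, $O(nk)$ further operations and $O(n)$ space.*

*Proof.* If $b=0$, return $1$. Otherwise we perform a *round*, which computes the divisor $g=g_1\cdots g_q$ from (4).

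First we find the pairs $(j_l,t_l)$. By Lemma 6.5, the phases between $t_{l-1}$ and $t_l$ are on coordinates at least $j_l$, and the last of them is on $j_l$. All later phases are on larger coordinates. So the phases ending at $t_1,\dots,t_q$ are exactly those followed only by phases on strictly larger coordinates.

Run Algorithm 1 with a stack. When a $j$-phase ends at time $t$, pop all entries with coordinate at least $j$, and push $(j,t)$. The final stack consists of the pairs $(j_l,t_l)$.

Now run Algorithm 1 again. At each time $t_{l-1}$, pause and use a copy of the current vector to compute the first $2(t_l-t_{l-1})$ terms of $((A^iv_{t_{l-1}})[j_l])_{i\ge0}$. By (3), Berlekamp–Massey returns $g_l$. Multiply the $g_l$ together as they are found.

Finally compute $b'=g(A)b$ by Horner's rule. Since $g\mid\mu_b$, equation (1) gives $\mu_b=g\,\mu_{b'}$. Repeat with $b'$ until the vector is zero, and output the product of the polynomials $g$ from all rounds.

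**Time and space complexity.** By (4), a round uses at most $T+T+2T+\deg g\le25\deg g$ products. It uses $O(n\deg g)$ further operations and $O(n)$ space. The degrees of the polynomials $g$ are positive and sum to $k$. ∎

### 6.4 Nonsingular system

We state the solver for an arbitrary square matrix, since Section 6.5 needs it in that form.

**Theorem 6.9.** *Let $\mathbb F$ be any field, $A\in\mathbb F^{n\times n}$, $b\in\mathbb F^n$ and $k=\deg\mu_b$. There is a deterministic algorithm that returns a vector $x$ with $Ax=b$ or a nonzero vector in $\ker A$. It uses at most $12k$ products by $A$, $O(nk)$ further operations and $O(n)$ space. It returns a solution whenever $\mu_b(0)\ne0$, and in particular whenever $A$ is nonsingular.*

*Proof.* Take $h$ from Theorem 6.6 and write $h=X^e(\eta+Xh_1)$ with $\eta\in\mathbb F\setminus\{0\}$. Compute $y=h_1(A)b$ by Horner's rule, and then $z=\eta b+Ay$.

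If $z=0$, return $x=-y/\eta$. Otherwise, since $A^ez=0$, the last nonzero vector among $z,Az,\dots,A^ez$ lies in $\ker A$, and we return it. These steps take at most $\deg h\le6k$ further products and store a constant number of vectors.

If $\mu_b(0)\ne0$, then $\mu_b$ is coprime to $X^e$. It therefore divides $\eta+Xh_1$, and so $z=0$. ∎

For $k$ unrestricted, the bound $12n$ is optimal up to a constant factor, by a standard adversary argument. Take $b=e_n$, and answer the $i$-th linearly independent query with $e_i$. After at most $n-2$ queries, every vector outside their span equals $A^{-1}b$ for some nonsingular $A$ consistent with the answers. So a deterministic solver that sees $A$ only through products needs $n-1$ of them in the worst case.

**Theorem 6.10.** *Let $\mathbb F$ be a finite field and $N=d^m$ with $d=\omega(1)$. Each of the following can be done deterministically in $N^{2+o(1)}\operatorname{polylog}|\mathbb F|$ time and $N^{1+o(1)}\operatorname{polylog}|\mathbb F|$ space.*

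1. *Given $N$ points and a vector $\beta$ of values, find an interpolant of individual degree less than $d$, provided that the minimal polynomial of $(V^i\beta)_{i\ge0}$ has nonzero constant term. This holds whenever $V$ is nonsingular.*
2. *Given fewer than $N$ arbitrary points, find a nonzero polynomial of individual degree less than $d$ that vanishes at all of them.*

*Proof.* For the first part, apply Theorem 6.9 to $V$ and $\beta$, using Lemma 6.2 for the products. All products reuse the same workspace.

For the second part, append zero rows to $V$ to make it $N\times N$, and take $b=e_N$. This system has no solution. So Theorem 6.9 returns a nonzero kernel vector, which is the coefficient vector we want. ∎

### 6.5 Singular system

As in [Moh26], we remove one linear dependence at a time. We do so by changing one entry of the matrix, so that each step is recorded by two indices.

**Theorem 6.11.** *Let $\mathbb F$ be any field, let $A\in\mathbb F^{n\times n}$ have co-rank $r$, and let $b\in\mathbb F^n$. There is a deterministic algorithm, which need not know $r$, that solves $Ax=b$ or reports that there is no solution. It uses $O((r+1)n)$ products by $A$ and $A^\top$, $O((r+1)n^2)$ further operations and $O(n)$ space.*

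*Proof.* We maintain a matrix

$$A_i=A+\sum_{l=1}^ie_{\rho_l}e_{\gamma_l}^\top\qquad\text{with}\qquad\operatorname{rank}A_i=\operatorname{rank}A+i,$$

starting from $A_0=A$. Apply Theorem 6.9 to $A_i$ and $b$.

Suppose it returns $z\neq0$ with $A_iz=0$. Choose $\gamma$ with $z[\gamma]\ne0$. The system $A_i^\top y=e_\gamma$ has no solution, as we see by multiplying it by $z^\top$. So Theorem 6.9, applied to this system, returns $u\ne0$ with $u^\top A_i=0$. Choose $\rho$ with $u[\rho]\neq0$, set $A_{i+1}=A_i+e_\rho e_\gamma^\top$, and repeat.

Suppose instead that it returns $x$ with $A_ix=b$. Output $x$ if $Ax=b$, and otherwise report that there is no solution.

**Proof of correctness.** If $A_{i+1}w=0$, then multiplying by $u^\top$ gives $u[\rho]\,w[\gamma]=0$. Thus $w[\gamma]=0$, and then $A_iw=0$. Hence

$$\ker A_{i+1}=\{w\in\ker A_i: w[\gamma]=0\}.$$

This has codimension one in $\ker A_i$, because $z[\gamma]\ne0$. So the rank increases by one, and there are at most $r$ modifications.

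At the last step, let $W=\operatorname{span}(e_{\rho_1},\dots,e_{\rho_i})$. The space $\operatorname{im}A+W$ contains $\operatorname{im}A_i$, which has dimension $\operatorname{rank}A+i$. Therefore $\operatorname{im}A\cap W=0$. Now $b-Ax=(A_i-A)x$ lies in $W$. If the original system is consistent, then $b-Ax$ also lies in $\operatorname{im}A$, so it is zero.

**Time and space complexity.** There are at most $2r+1$ calls to Theorem 6.9. A product by $A_i$ or $A_i^\top$ costs one product by $A$ or $A^\top$ and $O(n)$ operations. From one modification to the next we keep only the indices $\rho_l$ and $\gamma_l$. ∎

**Theorem 6.12.** *Let $\mathbb F$ be a finite field and $N=d^m$ with $d=\omega(1)$. Let $\alpha_1,\dots,\alpha_N\in\mathbb F^m$ have a Vandermonde matrix of co-rank $r$, and let $\beta_1,\dots,\beta_N\in\mathbb F$. There is a deterministic algorithm that finds a polynomial $f$ of individual degree less than $d$ with $f(\alpha_i)=\beta_i$ for all $i$, or reports that none exists. It runs in $(r+1)N^{2+o(1)}\operatorname{polylog}|\mathbb F|$ time and $N^{1+o(1)}\operatorname{polylog}|\mathbb F|$ space.*

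*Proof.* Apply Theorem 6.11 to $V$, using Lemma 6.2 for the products by $V$ and $V^\top$. ∎
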